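# A NEARLY QUADRATIC LOWER BOUND FOR THE LEAST-INDEX DOSIOS–PAPARRIZOS ALGORITHM ON FEASIBLE GAUSSIAN LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the exterior point simplex algorithm of Dosios and Paparrizos on the problem $\min\{c^Tx: Ax\ge b,\ x\ge0\}$. The $m\times n$ matrix $A$ and the vector $b$ are standard Gaussian, with $\gamma n\le m\le n$ for a fixed $\gamma>0$. The costs are positive, and all but $m/8$ of them are within a constant factor of the largest. The distinguished row is chosen by least index or uniformly at random. For every $\varepsilon>0$, the probability that the problem is feasible and is solved in fewer than $n^{2-\varepsilon}$ pivots tends to zero. The same holds with $n^{5/3-\varepsilon}$ for every pivoting rule that builds up subproblems in the same way, keeps feasible variables feasible, never decreases the objective, and uses only the unnumbered rows of the current subproblem.

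**Keywords:** Linear programming, exterior point algorithms, average-case analysis, lower bounds, random matrices.

## 1. INTRODUCTION

Exterior point simplex algorithms try to shorten the way to the optimum by passing through infeasible basic solutions. The algorithm of (Dosios and Paparrizos, 1994) does so by solving larger and larger subproblems. It repairs one violated constraint at a time, and it retains every constraint that happens to become satisfied on the way. It is a dual counterpart of the monotonic build-up algorithm (Anstreicher and Terlaky, 1994). Its authors found it increasingly faster than Dantzig's rule on dense random problems, and they called for a more rigorous comparison. The iteration counts they report are close to $0.2\,n^{3/2}$.

We prove that on feasible Gaussian problems of proportional dimensions, with $m\le n$ and the least-index choice of the violated constraint, this algorithm needs $n^{2-o(1)}$ pivots. We also prove that much of this cost belongs to the build-up scheme itself. Under the conditions listed in Section 2, no pivoting rule for the subproblems brings the total below $n^{5/3-o(1)}$, however much computation it spends on each pivot. In contrast, some sequence of at most $m$ pivots always leads from the initial basis to the optimal one (Forsgren and Wang, 2019).

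The closest earlier result is the quadratic lower bound of (Adler and Megiddo, 1985) on the mean number of steps of the lexicographic self-dual method. Quadratic upper bounds for lexicographic methods appear there, in (Todd, 1986) and in (Adler et al., 1987). Constraint-by-constraint methods with general pivoting rules were studied in (Adler et al., 1986). In these methods the subproblems are fixed in advance. Here they depend on the whole previous path. Lower bounds for all feasible simplex paths are known in other random models (Borgwardt and Huhn, 1999; Bach and Huiberts, 2025), but they draw their strength from having far more constraints than variables. We know of no earlier superlinear average-case bound for the algorithms considered here.

Our main estimate says that, in many of the last subproblems, $K$ basis exchanges can move the multiplier of the new constraint by only about $(K/n)^{3/2}$, while it has to move by about $n^{-1/2}$. We borrow several techniques. These are Gaussian comparison for random convex programs (Gordon, 1988; Thrampoulidis et al., 2015), backward analysis (Seidel, 1991), and conditioning on an optimal basis (Borgwardt, 1987; Spielman and Teng, 2004). The dependence on the path is handled by an induction over shorter and shorter lists of recently added constraints.

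Section 2 defines the algorithms and the random problems. Section 3 states the theorems and derives them from one lemma, which is proved in Sections 4 and 5. Section 6 returns to the computational results.

## 2. THE ALGORITHMS

We consider the problem

$$\min\ c^Tx,\qquad Ax\ge b,\quad x\ge0. \tag{LP}$$

The rows of $A$ are $a_i$ and its columns are $a^j$. We write $[m]=\{1,\dots,m\}$, and $|\cdot|$ denotes Euclidean norm or cardinality.

A *basis* is a pair $(I,J)$ of row and column sets with $A_{IJ}$ square and nonsingular. Its primal and dual solutions are $x_J=A_{IJ}^{-1}b_I$ and $y_I=A_{IJ}^{-T}c_J$, with all other entries zero. It is *dual feasible* if $y\ge0$ and $A^Ty\le c$. The *distance* between two bases is $(|I\triangle I'|+|J\triangle J'|)/2$, so a pivot covers distance one. The *path* of an algorithm is the polygonal line through its successive primal solutions.

A *build-up algorithm* has the following form.

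**Step 0.** (*Initialization*). Start at $x=0$ with $I=J=\varnothing$. The rows with $b_i\le0$ are *admitted*. The others are *waiting*.

**Step 1.** (*New stage*). If no row is waiting, STOP. Otherwise admit the waiting row $k$ of least index and call it *distinguished*.

**Step 2.** (*Subproblem*). Pivot until the basis is optimal for the subproblem formed by the admitted rows, and go to Step 1. If these rows prove infeasible, STOP. Whenever the path reaches a point that satisfies a waiting row, that row is admitted, and we say it is *caught*.

The pivots must obey two conditions.

**(B1)** A pivot does not decrease $c^Tx$, and it makes no nonnegative variable or slack negative.

**(B2)** A pivot is selected from $c$, the admitted rows, the earlier pivots and possibly independent random bits. It depends neither on the waiting rows nor on the numbering of the rows. Slacks of waiting rows stay basic.

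We regard the random bits as fixed. Choosing $k$ uniformly at random in Step 1 is equivalent to numbering the rows at random, so our results cover that choice too.

The Dosios–Paparrizos algorithm uses the following rule. Express the objective and the slack of row $k$ in the nonbasic variables, with coefficients $\mu_j$ and $\beta_j$ respectively. The entering variable minimizes $\mu_j/\beta_j$ over $\beta_j>0$. It increases until the slack of row $k$, or a nonnegative basic variable, reaches zero. This is a build-up algorithm, and a stage ends when the slack of row $k$ leaves the basis (Dosios and Paparrizos, 1994).

**The random problems.** Fix $\gamma>0$ and let $\gamma n\le m\le n$. The entries of $A$ and $b$ are independent standard normal variables. The vector $c$ is fixed, with $0<c_j\le1$, and at most $m/8$ of its entries are below $\gamma$. After decreasing $\gamma$, independent uniform costs satisfy this condition with probability tending to one.

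We write "w.h.p." for "with probability tending to one as $n\to\infty$".

## 3. LOWER BOUNDS

**THEOREM 1.** For the random problems of Section 2 and every $\varepsilon>0$, w.h.p. either (LP) is infeasible or the least-index Dosios–Paparrizos algorithm performs at least $n^{2-\varepsilon}$ pivots.

**THEOREM 2.** Fix any build-up algorithm satisfying (B1) and (B2). For the same problems and every $\varepsilon>0$, w.h.p. either (LP) is infeasible or the algorithm performs at least $n^{5/3-\varepsilon}$ pivots.

The $m+n$ constraint hyperplanes form $\sum_{i\le n}\binom{m+n}{i}\ge2^{m+n-1}$ cells. By sign symmetry, (LP) is therefore feasible with probability at least $1/2$. Hence, for large $n$, both bounds also hold for the mean number of pivots, with or without conditioning on feasibility.

Fix an integer $R\ge97$ and put $\eta=1/(R+3)$. Let $\Lambda$ be the set of multiples of $n^{-2}$ in $[0,n^{-1/2}]$. For $S\subset[m]$, $k\notin S$ and $\lambda\ge0$, consider

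$$\min\ (c-\lambda a_k)^Tx,\qquad A_Sx\ge b_S,\quad x\ge0. \tag{LP$(S,k,\lambda)$}$$

Almost surely these problems are primal and dual nondegenerate for all $\lambda\in\Lambda$. Each then has at most one optimal basis.

**LEMMA 3.** Fix a build-up algorithm. W.h.p., if (LP) is feasible and is solved within $n^2$ pivots, then at least $n^{1-3\eta}$ stages have the following properties. Here $k$ is the distinguished row and $S$ is the set of rows admitted before it.

(a) No row is caught during the stage, and its last basis has $y_k\ge n^{-1/2-\eta}$.

(b) Let $\lambda\in\Lambda$ and $1\le K\le n^{2/3}$. Let $(I',J')$ be a dual feasible basis with $I'\subset S\cup\{k\}$, within distance $K$ of the optimal basis of LP$(S,k,\lambda)$. Then its dual solution $y'$ satisfies
$$|y'_k-\lambda|\le n^{19\eta}(K/n)^{3/2}.$$

We first derive the theorems. In both proofs we may assume that (LP) is feasible and is solved within $n^2$ pivots.

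**PROOF OF THEOREM 1.** Take a stage supplied by Lemma 3. Let $\lambda_1,\dots,\lambda_N$ be the minimum ratios at its $N$ pivots, and put $\lambda_0=0$.

The stage follows the parametric objective method (Gass and Saaty, 1955). Indeed, if all $\mu_j-\lambda\beta_j$ are nonnegative at $\lambda_{i-1}$, they remain so up to $\lambda_i$. At $\lambda_i$ the coefficient of the entering variable vanishes, so the pivot preserves nonnegativity at that value. By induction, the basis before the $i$-th pivot is optimal for LP$(S,k,\lambda)$ whenever $\lambda_{i-1}\le\lambda\le\lambda_i$.

A pivot on row $k$ and the entering column would give a dual feasible basis at distance one, with $y'_k=\lambda_i$. For $i=N$ this is the pivot actually performed, so $\lambda_N\ge n^{-1/2-\eta}$.

Suppose $\lambda_{i-1}\le n^{-1/2-\eta}$. Apply part (b) with $K=1$ to the first point of $\Lambda$ in $[\lambda_{i-1},\lambda_i]$, if there is one. In either case
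$$\lambda_i-\lambda_{i-1}\le n^{-3/2+19\eta}+n^{-2}.$$
Thus $N\ge\frac12n^{1-20\eta}$. The total number of pivots is at least $\frac12n^{2-23\eta}$, and $\eta$ can be taken arbitrarily small. ∎

**PROOF OF THEOREM 2.** Take a stage supplied by Lemma 3, and let $K$ be the distance between its first and last bases. If $K\le n^{2/3}$, the lemma with $\lambda=0$ gives
$$n^{-1/2-\eta}\le n^{19\eta}(K/n)^{3/2}.$$
In all cases $K\ge n^{2/3-14\eta}$. The total number of pivots is at least $n^{5/3-17\eta}$. ∎

## 4. THE LAST SUBPROBLEMS

The letters $C$ and $\alpha$ denote large and small positive constants. They depend only on $\gamma$ and $R$ and may change between occurrences.

Let $G=(A,-b)$, with rows $g_i$. W.h.p. $\|G\|\le3\sqrt n$. We represent a point $x$ by the unit vector $\xi=(x,1)/|(x,1)|$, and call $-g_i^T\xi$ the *violation* of row $i$ there. We use standard Gaussian and Chernoff–Hoeffding tail bounds and the following two results.

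**(F1)** (Gordon, 1988). Let $M$ be a standard Gaussian matrix, let $T,U$ be compact sets of unit vectors, and let $\psi,\chi$ be continuous. Then, for standard Gaussian vectors $g,g'$,
$$\mathbb E\min_{\xi\in T}\max_{u\in U}\,[u^TM\xi+\psi(\xi)+\chi(u)]\ \ge\ \mathbb E\min_T\,[g^T\xi+\psi(\xi)]+\mathbb E\max_U\,[g'^Tu+\chi(u)].$$
The min–max is 1-Lipschitz in $M$, so it falls $t$ below its mean with probability at most $e^{-t^2/2}$.

**(F2)** (Szarek, 1991). For $2\le j\le N/2$, the $j$-th smallest singular value of an $N\times N$ standard Gaussian matrix lies between $\alpha j/\sqrt N$ and $Cj/\sqrt N$, except with probability $Ce^{-\alpha j^2}$.

**LEMMA 4.** There is a constant $\alpha_1>0$ with the following property. Let $1\le q\le n/\log^2n$ and $\rho=(q\log n/n)^{1/2}$. W.h.p., for every $S$ omitting at most $q$ rows:

(a) Every unit vector $\xi=(x,x_0)\ge0$ with $G_S\xi\ge0$ has $c^Tx\ge\alpha_1\sqrt n$.

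(b) If (LP) has optimal value $z^*$, then any two unit vectors of the cone
$$\mathcal C_S=\{\xi=(x,x_0)\ge0:\ G_S\xi\ge0,\ c^Tx\le(1+\rho)z^*x_0\}$$
are within distance $C\rho^{1/4}$.

**PROOF.** Put $\Phi(d)=(\sum_j\mathbb E(\zeta-d_j)_+^2)^{1/2}$, where $\zeta$ is standard normal. If $d$ has bounded entries, the mean of $\max\{(g-d)^Tx:x\ge0,\ |x|=1\}$ is $\Phi(d)+O(1)$.

Let $d=\theta c+\epsilon\mathbf1$, with $|\epsilon|\le1$ and $\theta\ge0$ bounded by a constant. Apply (F1) to $-G_S$. Take $T$ to be the nonnegative unit vectors with prescribed $x_0$, take $U$ to be all nonnegative unit vectors, and put $\psi=d^Tx$, $\chi=0$. The inner maximum of $-u^TG_S\xi$ is nonpositive when $G_S\xi\ge0$. We obtain, for every $\xi$ as in (a),
$$d^Tx\ge\sqrt{m/2}-\Phi(d)|x|-C\rho\sqrt n. \tag{1}$$
W.h.p. this holds for all $S,\theta,\epsilon,x_0$ simultaneously, by a union bound over the sets $S$ and a polynomial-size net for the three scalars.

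Next apply (F1) to $G^T$. Minimize over unit $y\ge0$, maximize over the same sets of vectors $\xi$, and use $\chi=-\theta c^Tx$. If $A^Ty\le\theta c$, the expression is at most $-x_0b^Ty$. Hence, w.h.p., every such $y$ satisfies
$$\sqrt{1-x_0^2}\,\Phi(\theta c)+x_0b^Ty\le\sqrt{m/2}+C\rho\sqrt n\qquad(0\le x_0\le1). \tag{2}$$

By the assumption on $c$, some constant $\theta$ has $\Phi(\theta c)^2\le m/8$. Then (1) with $\epsilon=0$ gives (a).

If $J$ is the support of $x$ in (a), it follows that
$$|c_J|\ge\alpha_1\sqrt n,\qquad |J|\ge\alpha_1^2n,\qquad |y|\ge\alpha_1/3\ \text{ whenever }(A^Ty)_J=c_J. \tag{3}$$

For (b), let $y^*$ be the dual optimum and take $\theta=1/|y^*|\le3/\alpha_1$. By (2) for $y=\theta y^*$, the vector
$$(\omega_1,\omega_0)=\big(\Phi(\theta c),\ \theta(1+\rho)z^*\big)\big/\sqrt{m/2}$$
has norm at most $1+C\rho$. Together with (1) for $\epsilon=0$, this gives $\omega_1|x|+\omega_0x_0=1+O(\rho)$ for all unit $\xi\in\mathcal C_S$.

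Taylor's formula gives $\Phi(\theta c+\epsilon\mathbf1)=\Phi(\theta c)-\epsilon\beta\sqrt n+O(\epsilon^2\sqrt n)$ for some $\beta\ge\alpha$. So (1) yields
$$\epsilon\,(\mathbf1^Tx-\beta\sqrt n\,|x|)\ge-C(\rho+\epsilon^2)\sqrt n.$$
Take $\epsilon=\pm\sqrt\rho$. We find that the linear form $\omega_1\mathbf1^Tx/(\beta\sqrt n)+\omega_0x_0$ equals $(1+O(\sqrt\rho))|\xi|$ throughout $\mathcal C_S$. Evaluating it at unit vectors $\xi,\xi'$ and at their sum gives $|\xi+\xi'|\ge2-C\sqrt\rho$. The parallelogram law proves (b). ∎

Put
$$\ell_r=\lceil n^{r\eta}\rceil\quad(1\le r\le R+1),\qquad s=\ell_{R+1}=\lceil n^{1-2\eta}\rceil,\qquad v=n^{-\eta/8}.$$
Let $\delta=Cn^{-\eta/4}\log^{1/8}n$ be the distance bound of Lemma 4 for $q=s$. Let $E$ consist of the last $s$ row indices.

For $P\subset E$, let $\xi^P$ represent the optimum of the subproblem with rows $[m]\setminus P$. A row of $P$ is *deep* if its violation at $\xi^P$ exceeds $v$, and *shallow* otherwise.

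We shall repeatedly use the following consequence of (B2).

**Deletion property.** As long as all rows of a set $F$ are waiting, the run agrees with the run on the problem without $F$. This includes the pivot in progress.

In particular, almost surely no two rows are caught at the same point, since the point where one is caught is determined without the other. Thus, after Step 0, rows are admitted one at a time.

**LEMMA 5.** W.h.p., if (LP) is feasible and is solved within $n^2$ pivots, some stage begins with all waiting rows in $E$. Let $P$ be the set of rows waiting just before the first such stage. Then $|P|\ge s/\log^{26}n$, at most $w=sn^{-\eta/16}$ rows of $P$ are shallow, and no deep row is ever caught.

**PROOF.** Put $s_0=\lceil n/\log^{25}n\rceil$. W.h.p. more than $s_0$ rows wait initially. Consider the admission that reduces their number to $s_0$, and let $\xi^0$ represent the point of the path at that moment. If row $i$ is still waiting, the run without $i$ determines $\xi^0$, as the point where its own waiting count falls to $s_0-1$.

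We first show that few waiting rows have small violation at $\xi^0$. Let $e=(\mathbf1,0)/\sqrt n$. Then $e^T\xi\ge0$ along the path, and $e^T\xi^0\ge\alpha_1$ by Lemma 4(a). Fix the other rows so that this inequality holds for the run without $i$. Write $g_i=g'-\zeta e$ with $g'\perp e$, and fix $g'$.

The values of $\zeta$ for which $i$ is waiting at $\xi^0$ form a possibly empty half-line $(\zeta_0,\infty)$. On it the violation is at least $\alpha_1(\zeta-\zeta_0)$. For $h\le1$,
$$\Pr(\zeta_0<\zeta\le\zeta_0+h)\le Ch\sqrt{\log n}\,\Pr(\zeta>\zeta_0)+n^{-2}.$$
The probabilities of waiting sum to at most $s_0$. By Markov's inequality, w.h.p. at least $s_0/2$ waiting rows have violation above $\log^{-2}n$ at $\xi^0$. Call these rows *marked*.

For each $i$, consider the point $\xi^0$ and the first $n^2+1$ vertices of the run without $i$. These points are independent of $g_i$. So w.h.p., for all $i$ and any two of these points,
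$$|g_i^T(\xi-\xi')|\le C\sqrt{\log n}\,|\xi-\xi'|. \tag{4}$$
By (B1) and Lemma 4(b), every later vertex is within $C\log^{-3}n$ of $\xi^0$. If row $i$ is caught on an edge, it is satisfied at the end of that edge, and this end is a vertex of the run without $i$. Hence (4) shows that no marked row is caught.

Let $k_0$ be the last index distinguished up to the moment of $\xi^0$. Permuting the rows with indices above $k_0$ leaves the run unchanged up to that moment. Given $k_0$ and their number, the marked rows therefore form a uniform subset of $\{k_0+1,\dots,m\}$. This set contains $E$, because $s_0>s$. So w.h.p. at least $s/\log^{26}n$ marked rows lie in $E$. They are never caught, so the required stage exists and they belong to $P$.

For $i\in P$, the vertex $\xi^P$ is also determined by the run without $i$. Each $i\in E$ is thus a shallow row of $P$ with probability at most $v$, and Markov's inequality gives the bound $w$. Finally, all later vertices are within $\delta$ of $\xi^P$. Since $\delta\sqrt{\log n}=o(v)$, relation (4) shows that no deep row is caught. ∎

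A *state* is a triple $(S,k,\lambda)$ with $S\supset[m]\setminus E$, $k\notin S$ and $\lambda\in\Lambda$. There are at most $2^sn^3$ states. Let $(I,J)$ be the optimal basis of LP$(S,k,\lambda)$, and let $\xi$ represent its solution. The *dual vector* $y$ of the state consists of the optimal multipliers on $I$, the entry $y_k=\lambda$, and zeros elsewhere. Thus $\bar c=c-A^Ty\ge0$ and $\bar c_J=0$.

Suppose that (LP) is feasible. By Lemma 4(a), $|\lambda a_k^Tx|\le Cn^{-1/2}c^Tx$ on the feasible set of a state. Hence the optimum of the state exists, it satisfies (3), and $\xi\in\mathcal C_{[m]\setminus E}$.

Also, w.h.p. every state has $|J|\le0.99n$. Indeed, there are at most $e^{n/5}$ bases with larger $J$, and by sign symmetry each has $x_J\ge0$ with probability $2^{-|J|}$.

Put $\kappa=(\log n)^{-3000}$. A row $i$ is *heavy* in a state if $y_i\ge\kappa|y|/\sqrt n$.

**LEMMA 6.** W.h.p., if (LP) is feasible, the following hold for every $P\subset E$ of size $p\ge s/\log^{26}n$ and every state with $S\supset[m]\setminus P$.

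(a) At most $p/50$ deep rows in $S$ fail to be heavy.

(b) If at least $p/10$ deep rows lie outside $S\cup\{k\}$, then $|y|\le n^{7\eta}$.

**PROOF.** Fix a state. An orthogonal transformation of the rows in $I$ rotates $y_I$ and preserves $x$ and $\bar c$. So, given the optimal basis and $|y_I|$, the direction of $y_I$ is uniform on the positive part of a sphere. On the unit sphere of $\mathbb R^d$, any $z\le d-2$ coordinates have joint density at most $(d/2\pi)^{z/2}$. Also $|y|\le2|y_I|$ under (3). Therefore, for a fixed set $Z$ with $|Z|\le s$,
$$\Pr\big(\text{(3) holds},\ Z\subset I,\ y_i\le\vartheta|y|/\sqrt n\ \text{ for all } i\in Z\big)\le(2\vartheta)^{|Z|}. \tag{5}$$

(a) If the assertion fails, there is a set $Z\subset P\cap S$ of $\lceil p/100\rceil$ deep rows as in one of the following cases. For given $p$ there are at most $n^3(3e\log^{26}n)^p$ choices of $P,S,k,\lambda,Z$.

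*Case 1.* $Z\subset I$ and no row of $Z$ is heavy. By (5), the probability is at most $(2\kappa)^{p/100}$.

*Case 2.* $Z\cap I=\varnothing$. Then $\xi$ is also the optimum of the state $(S\setminus Z,k,\lambda)$. Both that optimum and $\xi^P$ are independent of the rows in $Z$. They are within $\delta$ of each other, while $g_i^T(\xi-\xi^P)>v$ for $i\in Z$. The probability is at most $\exp(-|Z|v^2/2\delta^2)$.

In both cases the union bound tends to zero.

(b) Put $\vartheta=s/(100n)$. By (5), w.h.p. every state has fewer than $s$ rows $i\in I$ with $y_i\le\vartheta|y|/\sqrt n$.

Given $b$, the optimal basis and its columns, the other columns are independent Gaussian vectors conditioned on $\bar c_j\ge0$. Each has $\bar c_j\le\vartheta|y|$ with probability at most $\vartheta$. So w.h.p. every state also has fewer than $s$ such columns.

For every vector $\xi'=(x',x_0')$ we have
$$\sum_iy_i\,g_i^T\xi'+\bar c^Tx'=c^Tx'-x_0'\,b^Ty. \tag{6}$$
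For $\xi'=\xi$ the left side is $\lambda g_k^T\xi\le3$, so $b^Ty\ge0$ by Lemma 4(a). Now take for $\xi'$ the unit vector $\xi^*$ representing the optimum of (LP). All terms on the left are nonnegative, and their sum is at most $\sqrt n$.

Set aside the exceptional rows and columns found above. Among the rest, set aside the $s$ rows of $I$ with largest $g_i^T\xi^*$ and the $s$ columns outside $J$ with largest $\xi^*_j$. This gives sets $I_1,J_1$, each of size at most $2s$, such that
$$|G_{I\setminus I_1}\xi^*|\le\epsilon\sqrt n,\qquad|\xi^*_{[n]\setminus(J\cup J_1)}|\le\epsilon,\qquad\text{where }\ \epsilon=\frac{\sqrt{n/s}}{\vartheta|y|}.$$

Consider the submatrix of $G$ with rows $I\setminus I_1$ and columns $J\cup J_1\cup\{n+1\}$. Let $V$ be spanned by $\xi^P$, the kernel of this submatrix, and its right singular vectors with singular value below $\alpha s/\sqrt n$. Then $\operatorname{dist}(\xi^*,V)\le C\epsilon n/s$. By (F2) and a union bound over square submatrices, w.h.p. $\dim V\le5s+2$.

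Once $P$, the state, $I_1$ and $J_1$ are chosen, $V$ is independent of the rows outside $S\cup\{k\}$. There are at most $n^{Cs}$ choices. So w.h.p. the matrix of those rows has norm at most $C\sqrt{s\log n}$ on every such $V$. Each deep row has $g_i^T(\xi^*-\xi^P)>v$. Hence
$$v\sqrt{p/10}\le C\delta\sqrt{s\log n}+C\epsilon n^{3/2}/s.$$
The first term on the right is of smaller order than the left side. It follows that $|y|\le C(n/s)^{5/2}(n/p)^{1/2}/v\le n^{7\eta}$. ∎

Return to the set $P$ of Lemma 5. Let $\pi_1,\dots,\pi_p$ be its rows in order of admission, and put $S_t=([m]\setminus P)\cup\{\pi_1,\dots,\pi_t\}$. Call $t\in(p/2,4p/5]$ *good* if:

(i) $\pi_t$ and $\pi_{t+1}$ are deep;

(ii) $\pi_t$ is heavy at the optimum of the subproblem with rows $S_t$;

(iii) for every $\lambda\in\Lambda$ and $r\le R$, at least half of $\pi_{t-\ell_r},\dots,\pi_{t-1}$ are heavy in the state $(S_{t-1},\pi_t,\lambda)$.

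**LEMMA 7.** W.h.p., if (LP) is feasible and is solved within $n^2$ pivots, at least $p/10$ values of $t$ are good.

**PROOF.** Permuting the rows of $P$ does not affect the run that produces $P$. Condition on all the data except their numbering, which is then uniform. The size bounds in Lemma 5 and the conclusions of Lemma 6 do not depend on this numbering, and we assume them.

A *pattern* assigns distinct positions in $[p]$ to the shallow rows. There are at most $n^w=e^{o(p)}$ patterns. Given a pattern, fill the other positions with the deep rows in order of index. Since deep rows are never caught, the true sequence arises from some pattern. It therefore suffices to prove the assertion for a fixed pattern, with failure probability $e^{-\alpha p}$.

Expose the sequence from right to left. Given $\pi_{t+1},\dots,\pi_p$, the set $S_t$ is known. If position $t$ holds a deep row, that row is uniform among at least $0.4p$ deep rows of $S_t$. By Lemma 6(a), it violates (ii) with probability at most $1/20$. So there are at most $p/20$ such violations, except with probability $e^{-\alpha p}$.

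Fix $r$ and put $\ell=\ell_r$. Given $\pi_t,\dots,\pi_p$, the states in (iii) are known, and the deep rows in the preceding $\ell$ positions form a uniform sample. Say that $t$ *fails* if, for some $\lambda$, more than $\ell/4$ of these rows are not heavy. This has conditional probability at most $e^{-\alpha\ell}$.

Within a residue class of $t$ modulo $\ell$, these conditional bounds multiply. The probability of at least $p/(20R\ell)$ failures in the class is at most $2^{p/\ell}e^{-\alpha p}$. Summing over classes and over $r$, we get at most $p/20$ failures, except with probability $e^{-\alpha p}$.

Finally, (i) excludes at most $2w$ positions. For each $r$, at most $4w$ positions have more than $\ell_r/4$ shallow rows among their $\ell_r$ predecessors. At least $0.3p-0.1p-o(p)$ good positions remain. ∎

## 5. NEIGHBOURING BASES

Let $t$ be good, and put $S=S_{t-1}$ and $k=\pi_t$. Take $\lambda$, $K$ and $(I',J')$ as in Lemma 3(b). Let $(I,J)$ and $y$ belong to the state $(S,k,\lambda)$. Put
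$$u=y'-y,\qquad F_r=\{\pi_{t-\ell_r},\dots,\pi_t\}\quad(r\le R),\qquad L=\log^2n.$$
Let $r_0\ge1$ be least with $\ell_{r_0}\ge K$. Then $\ell_{r_0}\le2n^\eta K$ and $r_0<R$. By (3), Lemma 6(b) and (iii),
$$\alpha\le|y|\le n^{7\eta},\qquad|I\cap F_r|\ge\ell_r/2,\qquad|y_{F_r}|\ge\kappa|y|\sqrt{\ell_r/2n}. \tag{7}$$

All these objects depend on the run. The following union bounds remove that dependence.

At *level* $r$, where $r_0\le r\le R$, choose in advance a set $F$ of $\ell_r+1$ rows, an index $k\in F$, a value $\lambda$, a number $N\le m$, and the difference sets $I\triangle I'$ and $J\triangle J'$. Run the algorithm without $F$ until $N$ rows have been admitted. Let $S$ consist of these rows and $F\setminus\{k\}$.

Given the rows outside $F$, the set $S$ and the order of admission of $S\setminus F$ are fixed, while the rows of $F$ are independent standard Gaussian vectors. By the deletion property, the actual situation is one of these choices, with $F=F_r$. At level $R+1$ we simply choose the state and the difference sets, and condition on nothing.

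There are at most $n^{C\ell_r}$ choices at level $r$. Call an event *negligible at level $r$* if its conditional probability is at most $C\exp(-\alpha\ell_rL)$ for every choice. W.h.p. such an event occurs for no choice. Since the optimal basis is unique, we may also condition on that basis when bounding the probability.

**LEMMA 8.** W.h.p., in every situation described at the start of this section, $|u|\le n^{16\eta}K/n$.

**PROOF.** Write $u=\tau y+u^\perp$ with $u^\perp\perp y$. On $J\cap J'$ we have $A^Tu=0$ and $A^Ty=c$. By (3) and $\|G\|\le3\sqrt n$,
$$|\tau|\le C_0|u^\perp|,\qquad C_0=6/\alpha_1. \tag{8}$$
We may assume $u^\perp\ne0$. Put $\hat u=u^\perp/|u^\perp|$, $h_r=\ell_rL/n$, and
$$W_r=\{j\notin J\cup J':\ \bar c_j\le h_r|y|,\ \ \hat u^Ta^j\ge C_0+r\}.$$
We prove by downward induction that $|W_r|\ge\alpha nh_r$ for $r_0\le r\le R+1$. The constant may decrease at each of the boundedly many steps.

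Condition on $b$, the optimal basis and the columns in $J\cup J'$. This fixes $y$ and $\hat u$. The remaining columns are independent, and each is conditioned only on $\bar c_j\ge0$.

*Case 1.* $r=R+1$. There are at least $n/200$ remaining columns. Before conditioning on $\bar c_j\ge0$, the variables $y^Ta^j/|y|$ and $\hat u^Ta^j$ are independent standard normals. Since $0<c_j/|y|\le C$, each column belongs to $W_{R+1}$ with probability at least $\alpha h_{R+1}$. By the Chernoff bound, failure of the assertion is negligible at level $R+1$.

*Case 2.* $r\le R$. Work at level $r$, with $F=F_r$. Since $(r+2)\eta<1$, relation (7) allows us to assume
$$\sigma:=|y_F|/|y|\ge h_{r+1}\log n.$$
Condition also on the component of each $a^j_F$ orthogonal to $y_F$. What remains of column $j$ is a standard normal variable $\zeta_j$ conditioned on $\zeta_j\le t_j$, where $t_j$ is fixed and $\bar c_j/|y|=\sigma(t_j-\zeta_j)$. The quantity $\hat u^Ta^j$ is 1-Lipschitz in $\zeta_j$.

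Let $q_j$ and $q_j'$ be the conditional probabilities of $j\in W_{r+1}$ and $j\in W_r$. If $t_j>\log n$, then $q_j\le n^{-2}$.

Suppose that $t_j\le\log n$ and $q_j>0$. The interval $[t_j-h_{r+1}/\sigma,\,t_j]$ has length at most $1/\log n$, so $\hat u^Ta^j\ge C_0+r$ throughout it. On this interval the normal density multiplied by $n^{\zeta}$ is increasing in $\zeta$, and $n^\zeta$ varies by a factor of at most $e$. Hence
$$q_j'\ge q_jh_r/(e\,h_{r+1}).$$

Let $N'=\alpha nh_{r+1}$ be the bound already obtained for $|W_{r+1}|$. If $\sum q_j\le N'/10$, then $|W_{r+1}|\ge N'$ has probability at most $e^{-N'}$. Otherwise $\sum q_j'\ge\alpha nh_r$, and $|W_r|$ is at least half of this sum except with probability $e^{-\alpha nh_r}$. Thus failure of the induction step is negligible at level $r$.

Now take $j\in W_{r_0}$. Dual feasibility of $y'$, together with (8) and $c_j\le1$, gives
$$0\le c_j-y'^Ta^j=(1+\tau)\bar c_j-\tau c_j-|u^\perp|\,\hat u^Ta^j\le(1+C_0|u^\perp|)\,h_{r_0}|y|-|u^\perp|.$$
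As $h_{r_0}|y|\to0$, we get $|u^\perp|\le2h_{r_0}|y|$. By (7) and (8), $|u|\le Ch_{r_0}|y|^2\le n^{16\eta}K/n$. ∎

**LEMMA 9.** W.h.p., in every such situation, $|u_k|\le n^{3\eta}\sqrt{K/n}\,|u|$.

**PROOF.** Let $\tau_ry_{F_r}$ be the orthogonal projection of $u_{F_r}$ on the line through $y_{F_r}$, and put $d_r=|u_{F_r}-\tau_ry_{F_r}|$. We shall prove
$$d_{r+1}\ge\alpha\,d_r\sqrt{\ell_{r+1}/(\ell_rL)}\qquad(r_0\le r<R). \tag{9}$$
Fix $r$ and put $\nu=\lceil\ell_rL\rceil$.

*Part 1. The rows of the basis have many approximate linear dependencies.*

Work at level $r+1$, with $F=F_{r+1}$. Fix a candidate basis $(I,J)$ with $f=|I\cap F|\ge\ell_{r+1}/2$. Let $\bar g_i$ be the restriction of $g_i$ to the columns $J\cup\{n+1\}$. The orthogonal complement $X$ of the vectors $\bar g_i$, $i\in I\setminus F$, has dimension $f+1$. The projections on $X$ of the vectors $\bar g_i$, $i\in I\cap F$, form a standard Gaussian $f\times(f+1)$ matrix $H$. Condition on all the data other than $H$.

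The kernel of $H$ determines the primal solution $x$. It therefore determines
$$\varphi=\big((c-\lambda a_k)_J,\ -(c-\lambda a_k)^Tx\big)=\sum_{i\in I}y_i\bar g_i.$$
Projecting on $X$ gives $H^Ty_{I\cap F}=\varphi_X$. The complementary projection determines $y_{I\setminus F}$ from $\varphi$ and $y_{I\cap F}$. So optimality of $(I,J)$ depends on $H$ only through its kernel and $y_{I\cap F}$.

Condition on the kernel. On its orthogonal complement, $H$ is a square matrix whose law is orthogonally invariant on both sides. Its singular values are those of an $f\times(f+1)$ Gaussian matrix. Thus $H^TH$ has the Wishart law with $f+1$ degrees of freedom.

Choose orthonormal coordinates with the last axis along $\varphi_X$, and write $H=UT$ with $U$ orthogonal and $T$ upper triangular with positive diagonal. By Bartlett's decomposition, $U$ and the entries of $T$ are independent. Moreover,
$$y_{I\cap F}=|\varphi_X|\,Ue_f/T_{ff}.$$
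Hence optimality is independent of the first $f-1$ columns of $T$.

These columns have the singular values of an $(f+1)\times(f-1)$ Gaussian matrix. By (F2) and interlacing, $H$ has $\nu$ singular values at most $C\nu/\sqrt f$, except with probability $Ce^{-\alpha\nu^2}$. This is negligible at level $r+1$, because $\nu^2\ge\ell_{r+1}L$.

Extend the corresponding left singular vectors by coefficients on $I\setminus F$ that cancel the components orthogonal to $X$. We obtain a $\nu$-dimensional space of vectors $z\in\mathbb R^I$ with
$$\Big|\sum_{i\in I}z_i\bar g_i\Big|\le C\nu\,\ell_{r+1}^{-1/2}\,|z_{F_{r+1}}|.$$

Put $I_0=(I\cap I')\setminus F_r$. Let $G_0$ be the submatrix of $G$ with rows $I_0$ and columns $J\cup J'\cup\{n+1\}$. It has full row rank. Require that $z$ vanish outside $I_0$ and that $z^Ta^j=0$ for $j\in J'\setminus J$. These are at most $\ell_r+2K\le3\ell_r$ conditions. There remains a space $V_0\subset\mathbb R^{I_0}$, of dimension at least $\nu/2+1$, on which
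$$|G_0^Tz|\le C\nu\,\ell_{r+1}^{-1/2}\,|z_{F_{r+1}}|. \tag{10}$$

*Part 2. The newest rows force $u$ to spread along these dependencies.*

Work at level $r$, with $F=F_r$, and fix the candidate bases. The set $F_{r+1}$ is known from the run without $F$. The existence of $V_0$ depends only on rows outside $F$. Suppose that it exists, and fix it.

For $i\in F$, write the restriction of $g_i$ to the columns of $G_0$ as $g_i^\perp+G_0^T\zeta_i$, with $g_i^\perp$ orthogonal to the row space of $G_0$. The vectors $G_0^T\zeta_i$ are independent standard Gaussian vectors in that space. Condition on everything else.

On the columns of $G_0$, changing $\zeta_i$ adds to row $i$ a combination of rows common to both bases. This leaves unchanged the point $x$, its slacks, the values $\bar c_j$ for $j\in J\cup J'$, and all entries of $y$ and $y'$ outside $I_0$. On $I_0$ we have
$$y_{I_0}=\text{const}-\sum_{i\in F}y_i\zeta_i,\qquad u_{I_0}=\text{const}-\sum_{i\in F}u_i\zeta_i.$$

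Condition further on $\sum_Fy_i\zeta_i$. This fixes $y$ and decides whether $(I,J)$ is optimal. The vector $u_F-\tau_ry_F$ is orthogonal to $y_F$ and has length $d_r$. Hence $u=\text{const}-d_r\zeta$, where $\zeta$ is supported on $I_0$ and $G_0^T\zeta$ is still standard Gaussian in the row space.

Let $V=\{z\in V_0:z_{F_{r+1}}\perp y_{F_{r+1}}\}$, so that $\dim V\ge\nu/2$. Condition on the component of $G_0^T\zeta$ orthogonal to $G_0^TV$. Then
$$d_{r+1}=|\text{const}-d_rz_{F_{r+1}}|,$$
where $z\in V$ and $G_0^Tz$ is standard Gaussian in $G_0^TV$.

By Anderson's inequality, a centered Gaussian vector is at most as likely to lie in a shifted ball as in the centered one. Also $|G_0^Tz|\ge\alpha\sqrt\nu$ except with probability $e^{-\nu}$. By (10), $d_{r+1}\ge\alpha d_r\sqrt{\ell_{r+1}/\nu}$ except with probability $e^{-\nu}$. This is negligible at level $r$, which proves (9).

*Part 3. Conclusion.*

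Put $\mu=(CL)^{R/2}|u|/\sqrt{\ell_R}$. Since $d_R\le|u|$, relation (9) gives $d_r\le\mu\sqrt{\ell_r}$ for $r_0\le r\le R$. By (7),
$$|\tau_R|\le\frac{|u|}{|y_{F_R}|}\le\frac{C\mu\sqrt n}{\kappa},\qquad|\tau_r-\tau_{r+1}|\le\frac{d_{r+1}}{|y_{F_r}|}\le\frac{C\mu\,n^{(1+\eta)/2}}{\kappa}.$$
We have $k\in F_{r_0}$, $y_k=\lambda\le n^{-1/2}$ and $\ell_{r_0}\ge n^\eta$. Therefore
$$|u_k|\le|\tau_{r_0}|\lambda+d_{r_0}\le C\mu\sqrt{\ell_{r_0}}/\kappa.$$
The bounds $\ell_{r_0}\le2n^\eta K$ and $\ell_R\ge n^{1-3\eta}$ complete the proof. ∎

**PROOF OF LEMMA 3.** By Lemmas 5 and 7, there are at least $p/10\ge n^{1-3\eta}$ good values of $t$. For each of them, $\pi_t$ and $\pi_{t+1}$ are deep, so both are admitted as distinguished rows. The stage of $\pi_t$ therefore catches no row, and it ends at the optimum for $S_t$. By (ii) and (3), its final multiplier is at least $\alpha\kappa/\sqrt n\ge n^{-1/2-\eta}$. This proves (a). Since $u_k=y'_k-\lambda$, Lemmas 8 and 9 give (b). ∎

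## 6. RELATION TO THE COMPUTATIONAL RESULTS

For feasible problems with $m=n=50,100,150,200$, Table 2 of (Dosios and Paparrizos, 1994) reports mean iteration counts of $66.7$, $198.0$, $382.4$ and $567.2$. Each is within 6% of $0.2\,n^{3/2}$. Theorem 1 covers feasible square problems and shows that, for Gaussian entries and the least-index choice, no exponent below 2 can persist. Those experiments used entries from a bounded range, and our bounds are asymptotic with very large logarithmic losses. We make no numerical prediction for those sizes.

We have not proved matching upper bounds, and we have not compared the algorithm with Dantzig's rule. Rules that choose the distinguished row by the size of its violation are not covered, because Lemmas 5 and 7 need the order of the waiting rows to be independent of their data.
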